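# Adaptive confidence sets for kinks of unknown order and arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study confidence sets for the order, location and size of a jump in a derivative of a regression function whose smooth part is self-similar, with unknown Hölder exponent and constant. We construct a set that is honest without any lower bound on the size of the jump, and we determine the optimal widths as a function of that size. Above the detection boundary the set identifies the order and attains the minimax rates with no logarithmic factor. Below the boundary the kink cannot be located, and a logarithmic factor for its size is unavoidable. This sharpens and extends the main theorem of Bengs and Holzmann (2019). We also prove the minimax lower bounds over their classes for every smoothness exponent, which they left open.

**Keywords and phrases:** Adaptation, change point, detection boundary, honest confidence set, multiscale test, self-similarity.

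## 1. Introduction

Consider observations

$$Y_i=f(x_i)+\varepsilon_i,\qquad f(x)=g(x)+\Delta\,\frac{(x-\theta)_+^\gamma}{\gamma!},\qquad x_i=\frac in,\quad i=1,\dots,n,\tag{1.1}$$

where $\gamma\in\mathbb N$ and the background $g$ is Hölder smooth with exponent $s>\gamma$ and constant $L$. Thus $f$ has a kink of order $\gamma$, location $\theta$ and size $\Delta$. We seek confidence sets for these parameters that are honest, meaning that the level holds uniformly, and that are as small as if $s$ and $L$ were known.

Kinks describe changes of trend and underlie the regression kink design (Card et al., 2015). In applications it is often unclear whether a kink is present at all, so a coverage guarantee should not presuppose that it is large.

Optimal rates of point estimation are due to Goldenshluger et al. (2006, 2008a); see also Cheng and Raimondo (2008). The estimator of Goldenshluger et al. (2008b) adapts to the smoothness and the amplitude over Sobolev-type classes. For piecewise constant signals, Verzelen et al. (2023) showed that logarithms enter the detection of a jump but disappear from its localization once it is detectable.

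Confidence intervals for kinks were given by Müller (1992) and Mallik et al. (2013), and in parametric models by Hidalgo et al. (2019) and Ng et al. (2026). Honest intervals cannot adapt over full Hölder classes (Low, 1997). Self-similarity conditions restore adaptation (Picard and Tribouley, 2000; Giné and Nickl, 2010). Under such conditions Bull (2012) and Armstrong (2021) obtained confidence bands of minimax width, which in the supremum norm contains a logarithm.

The closest work is Theorem 3.3 of Bengs and Holzmann (2019), to our knowledge the best available result for this problem. Put

$$h_\lambda=\Big(\frac{\lambda}{nL^2}\Big)^{\frac1{2s+1}},\qquad r_q(\lambda)=Lh_\lambda^{s-q}=L^{\frac{2q+1}{2s+1}}\Big(\frac\lambda n\Big)^{\frac{s-q}{2s+1}}.\tag{1.2}$$

They assume that $\gamma$ and $L$ are given, that $s\ge\gamma+1$, that $|\Delta|\ge a$ for a fixed $a>0$, and that $g$ is self-similar at $\theta$ on every fine dyadic scale. Their rectangle has asymptotically exact coverage. The table compares its widths with those obtained here, where $M$ is a constant.

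| | width for $\theta$ | width for $\Delta$ |
|---|---|---|
| Bengs and Holzmann, $\lvert\Delta\rvert\ge a$ | $r_{\gamma-1}(\log n)$ | $r_\gamma(\log n)$ |
| Theorem 3.1, $\lvert\Delta\rvert\ge Mr_\gamma(\log n)$ | $r_{\gamma-1}(1)/\lvert\Delta\rvert$ | $r_\gamma(1)$ |
| Theorem 3.1, $\lvert\Delta\rvert< Mr_\gamma(\log n)$ | $1$ | $r_\gamma(\log n)$ |

Our set is honest for all $\Delta\in\mathbb R$ and all $L>0$, with $\gamma$ unknown. It requires self-similarity only somewhere in $[0,1]$ and on a sparse set of scales. Both regimes are optimal up to constants. For detectable kinks we also obtain a rectangle with asymptotically exact coverage, in which an arbitrarily slowly diverging factor replaces the logarithms.

Section 2 defines the model and a first-stage bias bound. Section 3 states the main results, and Section 4 discusses them. The proofs occupy Section 5 and the appendix.

## 2. Kinks over self-similar Hölder classes

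### 2.1. The function class

Let $\lfloor s\rfloor$ be the largest integer strictly below $s$, and put

$$[g]_s=\sup_{x\neq y}\frac{|g^{(\lfloor s\rfloor)}(x)-g^{(\lfloor s\rfloor)}(y)|}{|x-y|^{s-\lfloor s\rfloor}}.$$

Fix $\Gamma\in\mathbb N$, exponents $\Gamma<\underline s<\overline s$, a nondegenerate compact interval $\Theta\subset(0,1)$, and constants $b\in(0,1]$, $\rho\ge1$, $k_0\in\mathbb N$. Increasing $k_0$ enlarges the classes below, so we assume $\Theta\subset(2^{-k_0},1-2^{-k_0})$.

Let $\Pi$ be the space of polynomials of degree at most $m=\lfloor\overline s\rfloor$. With $I$ ranging over subintervals of $[0,1]$, define

$$\omega_j(g)=\sup_{|I|=2^{-j}}\ \inf_{p\in\Pi}\ \sup_I|g-p|,\qquad j\ge0.$$

This is a seminorm in $g$ and is nonincreasing in $j$. Taylor's theorem gives

$$\omega_j(g)\le\min\{\|g\|_\infty,\ [g]_s2^{-js}\},\qquad s\le\overline s.\tag{2.1}$$

**Definition 2.1** (Regression function). *For $s\in[\underline s,\overline s]$ and $L>0$, let $\mathcal G(s,L)$ consist of the functions $g$ on $[0,1]$ with $[g]_s\le L$ and*

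$$\max_{k\le j\le\rho k}2^{js}\omega_j(g)\ge bL\qquad\text{for all }k\ge k_0.\tag{2.2}$$

*For $\xi=(\gamma,\theta,\Delta)\in\Xi=\{1,\dots,\Gamma\}\times\Theta\times\mathbb R$ put $\phi_\xi=\Delta R_\gamma(\cdot-\theta)$, where $R_q(x)=1_{\{x>0\}}x^q/q!$. The law of the data under $f=g+\phi_\xi$ is $P_{g,\xi}$.*

Condition (2.2) is that of Bull (2012), with polynomial approximation errors in place of wavelet coefficients.

**Remark** (The classes of Bengs and Holzmann). Let $K$ be their kernel and $W=K^{(\gamma+2)}$. By their Assumption 2 and integration by parts, $W$ is bounded, supported on $[-1,1]$, not almost everywhere zero on $[0,1]$, and orthogonal to $\Pi$ and to $R_\gamma$. Their class $\widetilde{\mathcal F}_s$, $s\ge\gamma+1$, therefore consists of the functions $g+\phi_\xi$ of the given order with $[g]_s\le L$, $|\Delta|\ge a$ and

$$b_1\le2^{ks}|\Psi_k(g,\theta)|\le b_2\quad(k\ge k_0),\qquad\Psi_k(g,\theta)=\int g(\theta+2^{-k}u)W(u)\,du.\tag{2.3}$$

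Since $|\Psi_{j+1}(g,\theta)|\le\|W\|_1\omega_j(g)$, condition (2.3) implies (2.2) with $\rho=1$ and $b=2^{-\overline s}b_1/(L\|W\|_1)$. Hence our model, with $\Gamma=\gamma$, contains theirs. Unlike (2.3), condition (2.2) allows $g$ to be a polynomial near the kink. ⋄

**Assumption 1** (Errors). The errors are i.i.d. with mean zero and variance $\sigma^2>0$, and $Ee^{u\varepsilon_1}\le e^{\tau^2u^2/2}$ for all $u\in\mathbb R$ and a known $\tau$. ♢

This assumption is in force throughout. We call a constant *structural* if it depends only on $\Gamma,\underline s,\overline s,\Theta,b,\rho,k_0,\tau$.

### 2.2. The estimator of the bias

Divide the observations into subsamples $S_1,S_2,S_3$ according to the residue of $i$ modulo 3. The third is used only in Section 3.2. For a given subsample, let $P_Iy\in\Pi$ be the least squares fit to the points $(x_i,y_i)$ with $x_i\in I$. Functions are identified with their vectors of values.

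In the spirit of Müller (1992) and Loader (1996), we compare fits on the two sides of a point $t$:

$$(D_{t,h}y)(u)=\big(P_{[t+h,t+2h]}\,y-P_{[t-2h,t-h]}\,y\big)(t+hu).$$

This contrast is a polynomial in $u$. We measure it by $\|p\|_*=\max_{q\le m}|p^{(q)}(0)|$.

With $N_0$ from Lemma 5.1, let $\mathcal H$ be the set of dyadic numbers $h=2^{-j}$ in $[N_0/n,\,2^{-k_0-2}]$, and put

$$\mathcal T_h=\{t\in h\mathbb Z:\operatorname{dist}(t,\Theta)\le h\}.$$

The first stage uses $S_1$ only. Let $\tilde h$ be the smallest dyadic number not below $n^{-1/(2\underline s+1)}$, and set

$$\mathcal D(y)=\max_{h\in\{\tilde h,8\tilde h\}}\ \max_{t\in\mathcal T_h}\|D_{t,h}y\|_*.$$

Choose $\tilde\xi$ from a countable dense subset of $\Xi$ so that $\mathcal D(Y-\phi_{\tilde\xi})$ is within $1/n$ of its infimum over $\Xi$. Partition $[0,1]$ into cells $I$ of length $\tilde h$, and let $\tilde g=P_I(Y-\phi_{\tilde\xi})$ on each cell. Put

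$$\kappa=\frac{\underline s-\Gamma}{4(2\underline s+1)},\qquad k_n=\Big\lceil\frac{\kappa\log_2n}{\rho\overline s}\Big\rceil,\qquad b_0=b\,2^{-\rho k_0\overline s},\qquad\hat\omega_j^\pm=\omega_j(\tilde g)\pm n^{-3\kappa}.$$

Define $\hat L=2\hat\omega_0^+/b_0$ and

$$\hat s=\min\Big(\{\overline s\}\cup\Big\{u\in[\underline s,\overline s]:\max_{k_n\le j\le\rho k_n}2^{ju}\hat\omega_j^+\ge\frac b4\,\hat\omega_0^-\Big\}\Big),\qquad\hat B(h)=\hat Lh^{\hat s}.\tag{2.4}$$

The estimator $\hat s$ is modelled on that of Bull (2012, Appendix B), and the use of an estimated bias bound follows Bull (2012) and Armstrong (2021). The extra step here is the removal of a kink of arbitrary size and unknown order.

**Proposition 2.2.** *There are structural constants $Q,n_0$ such that the following holds for $n\ge n_0$, $s\in[\underline s,\overline s]$, $L>0$, $g\in\mathcal G(s,L)$ and $\xi\in\Xi$. On an event $\mathcal E_1$ determined by $S_1$, of probability at least $1-1/(2n)$,*

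$$\hat B(h)\ge Lh^s\qquad\text{for all }h\in[1/n,1].$$

*If $L\ge n^{-\kappa}$, then on $\mathcal E_1$ also $\hat B(h)\le QLh^s$ for these $h$.*

## 3. Adaptive confidence sets

### 3.1. Honest sets for kinks of arbitrary size

We invert tests, as is classical under weak identification (Anderson and Rubin, 1949) and for change points (Siegmund, 1988). The tests are multiscale, as in Dümbgen and Spokoiny (2001) and Frick et al. (2014). Their critical values grow with the distance from the hypothesized location, so that the logarithmic cost of scanning is paid only far from it.

Let $\lambda=\log(e/\alpha)$ and $\hat{\mathcal H}=\{h\in\mathcal H:nh\hat B(h)^2\ge1\}$. Define $\mathcal C_n(\alpha)$ as the set of $\xi'=(\gamma',\theta',\Delta')\in\Xi$ such that

$$\|D_{t,h}(Y-\phi_{\xi'})\|_*\le A\left\{\hat B(h)+\sqrt{\frac{\lambda+\log(1+|t-\theta'|/h)}{nh}}\right\}\quad\text{for all }h\in\hat{\mathcal H},\ t\in\mathcal T_h.\tag{3.1}$$

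The contrasts are computed from $S_2$, and the constant $A$ is given in (5.3).

**Theorem 3.1.** *There are structural constants $C,M,n_0$ such that the following holds for $n\ge n_0$, $\alpha\in[e/n,1)$, $s\in[\underline s,\overline s]$, $L>0$, $g\in\mathcal G(s,L)$ and $\xi\in\Xi$:*

$$P_{g,\xi}\big(\xi\in\mathcal C_n(\alpha)\big)\ge1-\alpha.\tag{3.2}$$

*If moreover $n^{-\kappa}\le L\le n^\kappa$, then with probability at least $1-1/n$:*

*(i) If $|\Delta|\ge Mr_\gamma(\log n)$, all $\xi',\xi''\in\mathcal C_n(\alpha)$ satisfy $\gamma'=\gamma$, $|\Delta'|\ge|\Delta|/2$ and*

$$|\theta'-\theta''|\le C\,\frac{r_{\gamma-1}(\lambda)}{|\Delta|},\qquad|\Delta'-\Delta''|\le C\,r_\gamma(\lambda).\tag{3.3}$$

*(ii) If $|\Delta|<Mr_\gamma(\log n)$, all $\xi'\in\mathcal C_n(\alpha)$ satisfy $|\Delta'|\le Cr_{\gamma'}(\log n)$.*

See Section 5.2 for the proof. For fixed $\alpha$ and $L$, and $|\Delta|\ge a$, the smallest rectangle containing all accepted pairs $(\theta',\Delta')$ is thus honest, with sides of order

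$$n^{-(s-\gamma+1)/(2s+1)}\qquad\text{and}\qquad n^{-(s-\gamma)/(2s+1)}.$$

### 3.2. Rectangles with exact asymptotic coverage

The set $\mathcal C_n(\alpha)$ may be conservative. For exact coverage, let $\ell_n\to\infty$ arbitrarily slowly, with $\ell_n\le\log\log n$. Select a point of $\mathcal C_n(e^{1-\ell_n})$. Let $\hat\gamma$ be its order, and let $\hat t$ be the design point of $S_3$ nearest to its location. Define $\hat h$ by $n\hat h\hat B(\hat h)^2=1/\ell_n$.

Using $S_3$, compute

$$T_q=\hat h^{-q}(D_{\hat t,\hat h}Y)^{(q)}(0),\qquad\hat\Delta=T_{\hat\gamma},\qquad\hat\theta=\hat t-T_{\hat\gamma-1}/T_{\hat\gamma}.$$

Each $T_q$ is a weighted sum of the observations in $S_3$; let $\varsigma_q$ be the Euclidean norm of its weights. Let $\hat\sigma^2$ be the mean square of the $(m+1)$-th differences of the observations to the left of $\Theta$, divided by $\binom{2m+2}{m+1}$. Let $z_\alpha$ be the $(1-\alpha)$-quantile of $\max(|Z|,|Z'|)$ for independent standard normal $Z,Z'$. Set

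$$\mathcal R_n=\big[\hat\theta\pm z_\alpha\hat\sigma\varsigma_{\hat\gamma-1}/|\hat\Delta|\big]\times\big[\hat\Delta\pm z_\alpha\hat\sigma\varsigma_{\hat\gamma}\big],$$

with $\mathcal R_n=\mathbb R^2$ if any step is undefined.

**Theorem 3.2.** *Fix $\alpha\in(0,1)$. Uniformly over $s\in[\underline s,\overline s]$, $L\in[n^{-\kappa},n^\kappa]$, $g\in\mathcal G(s,L)$ and $\xi\in\Xi$ with $|\Delta|\ge Mr_\gamma(\log n)$,*

$$P_{g,\xi}\big((\theta,\Delta)\in\mathcal R_n\big)\to1-\alpha.$$

*With probability tending to one, uniformly over the same parameters, $\hat\gamma=\gamma$ and the sides of $\mathcal R_n$ have lengths at most $\ell_nr_{\gamma-1}(1)/|\Delta|$ and $\ell_nr_\gamma(1)$.*

See Section 5.3 for the proof. On the classes $\widetilde{\mathcal F}_s$ this retains the coverage statement (3.17) of Bengs and Holzmann (2019), and replaces the logarithmic factors in their (3.18) by $\ell_n$.

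**Remark** (Tuning). In their setting, with $L$ fixed and $|\Delta|\ge a$, the rectangle does not require knowledge of $b,\rho,k_0$. For large $i$, apply Theorem 3.2 with $(b,\rho,k_0)=(1/i,i,i)$, $L\in[1/i,i]$ and $|\Delta|\ge1/i$. Choose increasing $n_i$ beyond which both conclusions hold with error at most $1/i$, and use the largest $i$ with $n_i\le n$. The classes increase with $i$, so the conclusions persist on every fixed class. ⋄

### 3.3. Lower bounds

In this subsection the errors are $N(0,\sigma^2)$ and the order $\gamma$ is known. We consider random intervals $I^{loc}$ for $\theta$ and $I^{size}$ for $\Delta$, each honest at level $1-\alpha$. This includes the convex hulls of the projections of any honest joint set.

**Theorem 3.3.** *Fix $s\in[\underline s,\overline s]$, $L>0$ and $\alpha,\beta\in(0,1)$. Let $g_0$ and $\delta>0$ be such that*

$$\mathcal N=\{g_0+u:[u]_s\le\delta L\}\subset\mathcal G(s,L).$$

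*There is $c>0$, depending only on $\beta,\delta,\sigma$ and structural constants, such that for large $n$ all intervals that are honest over $g\in\mathcal N$, $\theta\in\Theta$, $\Delta\in\mathbb R$ satisfy the following.*

*(i) For every $\theta\in\Theta$ and $\Delta\neq0$, each of the events*

$$|I^{loc}|\ge c\min\{1,\ r_{\gamma-1}(1)/|\Delta|\},\qquad|I^{size}|\ge c\,r_\gamma(1)$$

*has $P_{g_0,\xi}$-probability at least $1-\alpha-\beta$.*

*(ii) For every $|\Delta|\le c\,r_\gamma(\log n)$, each of the events*

$$|I^{loc}|\ge c,\qquad|I^{size}|\ge c\,r_\gamma(\log n)$$

*has $P_{g,\xi}$-probability at least $1-\alpha-\beta$ for some $g\in\mathcal N$ and $\theta\in\Theta$.*

By (2.1), any $g_0$ with $[g_0]_s<L$ that satisfies (2.2) with some $b'>b$ is admissible. For small $b$, a suitable multiple of $L(x-1/2)_+^s$ is an example.

Bengs and Holzmann (2019, Section 3.2 and Theorem A.10) obtained minimax lower bounds over $\widetilde{\mathcal F}_s$ for certain $s$, and left the general case open. The next theorem covers all $s$. As in their proof, $b_1$ is taken small; for large $b_1$ the class is empty.

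**Theorem 3.4.** *Let $\underline s\ge\gamma+1$, and let $b_1$ be sufficiently small in terms of $W,L,b_2,\underline s,\overline s$. For every $s\in[\underline s,\overline s]$ there is $c>0$ such that, for large $n$,*

$$\inf_{\hat\theta}\sup_{\widetilde{\mathcal F}_s}P_{g,\xi}\big(|\hat\theta-\theta|\ge c\,r_{\gamma-1}(1)\big)\ge\tfrac14,\qquad\inf_{\hat\Delta}\sup_{\widetilde{\mathcal F}_s}P_{g,\xi}\big(|\hat\Delta-\Delta|\ge c\,r_\gamma(1)\big)\ge\tfrac14.$$

*Moreover, at some fixed element of $\widetilde{\mathcal F}_s$ the bounds of Theorem 3.3(i) hold, with a constant independent of $n$, for all intervals that are honest over $\widetilde{\mathcal F}_s$.*

Finally, neither constant in (2.2) can be allowed to degenerate. The next result transfers to kinks the arguments given for bands by Bull (2012, Theorem 3.5) and Armstrong (2021, Theorem 2.2).

**Proposition 3.5.** *Let $L=1$. Fix $\xi$ with $\Delta\ne0$ and a non-integer $s\in(\underline s,\overline s)$. There are $b^*>0$ and $g_0$ with the following property. Replace $b$ and $\rho$ in (2.2) by a nonincreasing sequence $b(k)\in(0,b^*]$ and a nondecreasing sequence $\rho(k)\ge1$, where $b(k)\to0$ or $\rho(k)\to\infty$. Call the resulting classes $\mathcal G^*(u)$, $u\in[\underline s,\overline s]$.*

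*Then $g_0\in\mathcal G^*(s)$. Intervals that are honest over $\bigcup_u\mathcal G^*(u)$ and all kinks of order $\gamma$ satisfy, for every $x>0$,*

$$\liminf_nP_{g_0,\xi}\big(|I^{loc}|\ge x\,r_{\gamma-1}(1)\big)\ge1-\alpha,\qquad\liminf_nP_{g_0,\xi}\big(|I^{size}|\ge x\,r_\gamma(1)\big)\ge1-\alpha.$$

Section 5.4 proves the two theorems, and Section A.2 proves the proposition.

## 4. Discussion

Under self-similarity, ignorance of the smoothness and of the order costs only constants. The logarithm that remains comes from searching for the kink, and it leaves the widths once the kink is detectable. In particular, the size of a large kink can be determined more precisely, in absolute terms, than that of a small one.

The set also gives a test for the presence of a kink: reject when $\mathcal C_n(\alpha)$ contains no point with $\Delta'=0$. This test has level $\alpha$, and its power is at least $1-1/n$ in regime (i) of Theorem 3.1. By (5.4), no test has nontrivial uniform power when $|\Delta|\le c\,r_\gamma(\log n)$, which justifies the term detection boundary.

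We determine this boundary only up to a constant factor. The constants in the construction are not optimized, and we have not studied its numerical performance.

## 5. Proofs

Constants $C,C_0,C_1,\dots$ are structural in Sections 5.1–5.3, and $n$ is assumed sufficiently large.

### 5.1. Properties of the contrasts and first stage estimates

The following facts about least squares are verified in Section A.1.

**Lemma 5.1.** *There are $N_0,C_0\ge1$, depending only on $m$, such that the following holds for each subsample whenever $nh\ge N_0$ and $[t-2h,t+2h]\subset(0,1)$.*

*(i) For $q\le m$ we have $(D_{t,h}y)^{(q)}(0)=\langle w_q,y\rangle$, where $\|w_q\|_\infty\le C_0/(nh)$ and $C_0^{-1}\le\sqrt{nh}\,\|w_q\|_2\le C_0$. If $t$ is a design point of the subsample, then $\langle w_{q-1},w_q\rangle=0$.*

*(ii) For $s\le\overline s$ we have $\|D_{t,h}g\|_*\le C_0[g]_sh^s$. Moreover,*

$$P\big(\sqrt{nh}\,\|D_{t,h}\varepsilon\|_*>x\big)\le2(m+1)\exp\{-x^2/(2C_0^2\tau^2)\}.$$

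*(iii) If $|t-\theta|\le h$, then $(D_{t,h}\phi_\xi)(u)=\Delta(t+hu-\theta)^\gamma/\gamma!$. If $|t-\theta|\ge2h$, then $D_{t,h}\phi_\xi=0$.*

*(iv) For any interval $I\subset[0,1]$ of length $h\ge N_0/n$, we have $\sup_I|P_Iy|\le C_0\max_{x_i\in I}|y_i|$, and $\sqrt{nh}\sup_I|P_I\varepsilon|$ obeys the tail bound in (ii).*

There are at most $2n$ pairs $(h,t)$ with $h\in\mathcal H$ and $t\in\mathcal T_h$. For $\nu=1,2$, let $\mathcal E_\nu$ be the event that, on $S_\nu$,

$$\|D_{t,h}\varepsilon\|_*\le C\sqrt{\log n/(nh)}\qquad\text{for all these pairs}.\tag{5.1}$$

In $\mathcal E_1$ we also require $\sup_I|P_I\varepsilon|\le C\{\log n/(n\tilde h)\}^{1/2}$ on every cell of Section 2.2. For $C$ large enough, a union bound gives $P(\mathcal E_\nu)\ge1-1/(2n)$.

**Lemma 5.2** (Separation). *Let $h,8h\in\mathcal H$ and $\xi,\xi'\in\Xi$. Suppose that*

$$\|D_{t,h'}(\phi_\xi-\phi_{\xi'})\|_*\le\eta$$

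*for $h'\in\{h,8h\}$ and all $t\in\mathcal T_{h'}$ with $|t-\theta|\le h'/2$. If $|\Delta|>3\eta h^{-\gamma}$, then*

$$\gamma'=\gamma,\qquad|\theta'-\theta|<3h,\qquad|\Delta'-\Delta|\le3\eta h^{-\gamma},\qquad|\Delta|\,|\theta'-\theta|\le3\eta h^{1-\gamma}.$$

*Proof.* Suppose $|\theta'-\theta|\ge3h$, and take $t\in\mathcal T_h$ with $|t-\theta|\le h/2$. By Lemma 5.1(iii), $D_{t,h}\phi_{\xi'}=0$ and $\|D_{t,h}\phi_\xi\|_*\ge|\Delta|h^\gamma>\eta$, a contradiction. Hence $|\theta'-\theta|<3h$.

Now take $t\in\mathcal T_{8h}$ with $|t-\theta|\le4h$. Both locations are within $8h$ of $t$, so $D_{t,8h}(\phi_\xi-\phi_{\xi'})(u)=V(t+8hu)$, where

$$V(x)=\Delta\frac{(x-\theta)^\gamma}{\gamma!}-\Delta'\frac{(x-\theta')^{\gamma'}}{\gamma'!}.$$

All derivatives of $p\in\Pi$ are bounded by $e\|p\|_*$ on $[-1,1]$. Therefore $|V^{(q)}(\theta')|\le3\eta h^{-q}$ for every $q\ge0$.

If $\gamma'\neq\gamma$, then $V^{(\gamma)}(\theta')=\Delta$, contradicting the hypothesis. So $\gamma'=\gamma$. The last two claims follow from $V^{(\gamma)}(\theta')=\Delta-\Delta'$ and $V^{(\gamma-1)}(\theta')=\Delta(\theta'-\theta)$. □

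*Proof of Proposition 2.2.* We work on $\mathcal E_1$.

*Removal of the kink.* By the definition of $\tilde\xi$, Lemma 5.1(ii) and $(n\tilde h)^{-1/2}\le\tilde h^{\underline s}$,

$$\mathcal D(\phi_\xi-\phi_{\tilde\xi})\le2\mathcal D(g+\varepsilon)+1/n\le\eta:=C(1+L)\sqrt{\log n}\;\tilde h^{\underline s}.$$

If both sizes are at most $3\eta\tilde h^{-\Gamma}$ in absolute value, then $\|\phi_\xi-\phi_{\tilde\xi}\|_\infty\le6\eta\tilde h^{-\Gamma}$. Otherwise Lemma 5.2 applies to $(\xi,\tilde\xi)$ or to $(\tilde\xi,\xi)$. It gives the same bound, because $R_\gamma$ is bounded by one and 1-Lipschitz on $[-1,1]$.

On each cell,

$$\tilde g-g=(P_Ig-g)+P_I\varepsilon+P_I(\phi_\xi-\phi_{\tilde\xi}).$$

The first term is at most $CL\tilde h^s$, by Lemma 5.1(iv) applied to a Taylor remainder. Since $\tilde h^{\underline s-\Gamma}\le Cn^{-4\kappa}$, we obtain $\|\tilde g-g\|_\infty\le(1+L)n^{-3\kappa}$. By (2.1),

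$$|\omega_j(\tilde g)-\omega_j(g)|\le(1+L)n^{-3\kappa}\qquad\text{for all }j.\tag{5.2}$$

*Lower bound for $\hat B$.* Conditions (2.1) and (2.2) give $b_0L\le\omega_0(g)\le L$. By (5.2),

$$\hat\omega_j^+\ge\omega_j(g)-Ln^{-3\kappa},\qquad\hat\omega_0^-\le2L.$$

In particular $\hat L\ge L$. Since $2^{\rho k_n\overline s}\le Cn^\kappa$, condition (2.2) yields

$$\max_{k_n\le j\le\rho k_n}2^{js}\hat\omega_j^+\ge bL/2\ge b\hat\omega_0^-/4.$$

Thus $\hat s\le s$, and $\hat s$ satisfies the inequality in (2.4). This proves $\hat B(h)\ge Lh^s$.

*Upper bound for $\hat B$.* If $L\ge n^{-\kappa}$ and $j\le\rho k_n$, then

$$|\hat\omega_j^\pm-\omega_j(g)|\le3Ln^{-2\kappa}\le\tfrac12b_0L2^{-js}.$$

Hence $\hat\omega_j^+\le2L2^{-js}$, $\hat\omega_0^-\ge b_0L/2$ and $\hat L\le4L/b_0$. The inequality in (2.4) now gives $2^{k_n(s-\hat s)}\le16/(bb_0)$. Consequently $n^{s-\hat s}\le\{16/(bb_0)\}^{\rho\overline s/\kappa}$. For $h\ge1/n$ it follows that $\hat B(h)\le(4/b_0)n^{s-\hat s}Lh^s\le QLh^s$. □

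### 5.2. Honesty and width: Proof of Theorem 3.1

Put

$$a_0=1+\log(2m+2)>2,\qquad A=C_0\max\{2,\ \tau\sqrt{8a_0}\}.\tag{5.3}$$

**Coverage.** Condition on $S_1$ and suppose that $\mathcal E_1$ holds. Then $\|D_{t,h}g\|_*\le A\hat B(h)/2$. Write $v_h=nh\hat B(h)^2$. If the true $\xi$ violates (3.1) at $(t,h)$, then

$$\sqrt{nh}\,\|D_{t,h}\varepsilon\|_*>\frac A2\sqrt{v_h+\lambda+\log(1+|t-\theta|/h)}.$$

By Lemma 5.1(ii), the conditional probability of any violation is at most

$$2(m+1)e^{-a_0\lambda}\sum_{h\in\hat{\mathcal H}}e^{-2v_h}\sum_{t\in h\mathbb Z}(1+|t-\theta|/h)^{-2}.$$

The inner sum is at most 4. On $\hat{\mathcal H}$ we have $v_h\ge1$ and $v_{2h}\ge2v_h$, so $\sum_he^{-2v_h}\le1/4$. Since $\lambda\ge1$, the whole expression is at most $e^{-\lambda}=\alpha/e$. Adding $P(\mathcal E_1^c)\le1/(2n)$ proves (3.2).

**Coarse localization.** Let $n^{-\kappa}\le L\le n^\kappa$ and work on $\mathcal E_1\cap\mathcal E_2$. Let $H$ be the dyadic number in $[h_{\log n},2h_{\log n})$. Since $\kappa<1/8$ and $s>1$, we have $h_1\ge n^{-5/12}$ and $H\to0$ uniformly. By Proposition 2.2, every dyadic number in $[h_1,8H]$ therefore belongs to $\hat{\mathcal H}$.

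At the bandwidths $H$ and $8H$, both the right side of (3.1) and $\|D_{t,h}(g+\varepsilon)\|_*$ are at most $CLH^s$. Here we used $\lambda\le\log n$ and $\log n\le nL^2H^{2s+1}$. So for every $\xi'\in\mathcal C_n(\alpha)$, the contrast bound in Lemma 5.2 holds with $h=H$ and $\eta=CLH^s$, for $(\xi,\xi')$ and for $(\xi',\xi)$. Choose $C_1$ such that $3\eta H^{-q}\le C_1r_q(\log n)$ for $q\le\Gamma$.

If $|\Delta'|>C_1r_{\gamma'}(\log n)$, the lemma applied to $(\xi',\xi)$ gives $\gamma'=\gamma$ and $|\Delta'|\le|\Delta|+C_1r_\gamma(\log n)$. This proves (ii) with the constant $M+C_1$.

Now let $|\Delta|\ge Mr_\gamma(\log n)$, where $M\ge2C_1$. The lemma applied to $(\xi,\xi')$ shows that every $\xi'\in\mathcal C_n(\alpha)$ satisfies

$$\gamma'=\gamma,\qquad|\theta'-\theta|<3H,\qquad|\Delta'|\ge|\Delta|/2.$$

**Removal of the logarithm.** Take $\xi',\xi''\in\mathcal C_n(\alpha)$. Let $h$ be the smallest dyadic number with

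$$h\ge\max\{h_\lambda,\ |\theta'-\theta''|/6\}.$$

The previous step gives $h\le H$.

If $h'\in\{h,8h\}$ and $|t-\theta'|\le h'/2$, then $|t-\theta''|\le7h'$. At these points the logarithmic term in (3.1) is at most $\log8$ for both candidates. Also $\sqrt{\lambda/(nh)}\le Lh^s$. The triangle inequality therefore gives

$$\|D_{t,h'}(\phi_{\xi'}-\phi_{\xi''})\|_*\le\eta':=C_2Lh^s,$$

where $C_2$ does not depend on $M$. If $M>6\cdot2^{\overline s}C_2$, then

$$3\eta'h^{-\gamma}\le3C_2LH^{s-\gamma}<|\Delta|/2\le|\Delta'|.$$

Lemma 5.2 thus applies to $(\xi',\xi'')$ and yields $|\theta'-\theta''|/6<h/2$. By the minimality of $h$, this forces $h/2<h_\lambda$. The last two conclusions of the lemma, with $|\Delta'|\ge|\Delta|/2$, give (3.3). □

### 5.3. Exact coverage: Proof of Theorem 3.2

All limits below are uniform over the stated parameters. The event

$$\mathcal E_1\cap\mathcal E_2\cap\{\xi\in\mathcal C_n(e^{1-\ell_n})\}$$

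is determined by $S_1\cup S_2$ and has probability tending to one. Condition on these subsamples and suppose that it holds. Then $\hat\gamma=\gamma$.

By Proposition 2.2, $nh\hat B(h)^2$ lies between $(h/h_1)^{2s+1}$ and $Q^2(h/h_1)^{2s+1}$ on $[1/n,1]$. Hence $\hat h\asymp h_1\ell_n^{-1/(2s+1)}$ and $n\hat h\to\infty$. Lemma 5.1(i) gives

$$\varsigma_q\asymp(n\hat h^{2q+1})^{-1/2}\le C\ell_n^{1/2}r_q(1),\qquad q\in\{\gamma-1,\gamma\}.$$

Since $(s-\gamma)/(2s+1)\ge4\kappa$, the bound (3.3) and the assumption on $|\Delta|$ imply

$$\frac{|\hat t-\theta|}{\hat h}\le\frac3{n\hat h}+C\ell_n\Big(\frac{\ell_n}{\log n}\Big)^{4\kappa}\to0,\qquad\frac{\varsigma_\gamma}{|\Delta|}\le\frac{C\ell_n^{1/2}}{(\log n)^{4\kappa}}\to0.$$

Put $e_q=\hat h^{-q}\langle w_q,g+\varepsilon\rangle$. By Lemma 5.1(iii), $T_\gamma=\Delta+e_\gamma$ and $T_{\gamma-1}=\Delta(\hat t-\theta)+e_{\gamma-1}$. Thus

$$\hat\Delta-\Delta=e_\gamma,\qquad\hat\Delta(\hat\theta-\theta)=(\hat t-\theta)e_\gamma-e_{\gamma-1}.$$

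The contribution of $g$ to $e_q/\varsigma_q$ is at most $C\hat B(\hat h)(n\hat h)^{1/2}=C\ell_n^{-1/2}$. The noise contributions to $e_{\gamma-1}/\varsigma_{\gamma-1}$ and $e_\gamma/\varsigma_\gamma$ are uncorrelated and have variance $\sigma^2$. Their weights are $O((n\hat h)^{-1/2})$. By Lyapunov's theorem, the pair converges in law to $N(0,\sigma^2I_2)$.

Since $|\hat t-\theta|\,\varsigma_\gamma/\varsigma_{\gamma-1}\to0$, it follows that $\hat\Delta/\Delta\to1$ in probability and

$$\Big(\frac{\hat\Delta(\hat\theta-\theta)}{\sigma\varsigma_{\gamma-1}},\ \frac{\hat\Delta-\Delta}{\sigma\varsigma_\gamma}\Big)\Rightarrow N(0,I_2).$$

These limits hold unconditionally as well.

To the left of $\Theta$ we have $f=g$, whose $(m+1)$-th differences are $O(Ln^{-s})=o(1)$. The squared differences of the errors are $(m+1)$-dependent, with mean $\binom{2m+2}{m+1}\sigma^2$ and bounded variance. Hence $\hat\sigma\to\sigma$ in probability. Slutsky's lemma gives the coverage. The bound on $\varsigma_q$ gives the lengths, because $\ell_n^{1/2}=o(\ell_n)$. □

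### 5.4. Lower bounds: Proofs of Theorems 3.3 and 3.4

Constants may now also depend on $\sigma$. Write $\|v\|_n^2=\sum_iv(x_i)^2$. We use two elementary facts.

- **(F1)** By Pinsker's inequality, the laws under regression functions $f_0,f_1$ are at total variation distance at most $\|f_0-f_1\|_n/(2\sigma)$.
- **(F2)** If $p$ events each have probability at least $\pi$, then at least two of them occur with probability at least $\pi-1/p$. Indeed, the number $X$ that occur satisfies $X\le1+p1_{\{X\ge2\}}$.

As in Bengs and Holzmann (2019, Section 6.3), we hide a change of the kink in the background by smoothing. Let $\Phi$ be a smooth function supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. Put $\Phi_h=h^{-1}\Phi(\cdot/h)$.

**Lemma 5.3.** *Let $s\in[\underline s,\overline s]$, $1/n\le h\le1$ and $v=\phi_{(\gamma,\theta,\Delta)}-\phi_{(\gamma,t,d)}$, where*

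$$|d-\Delta|\le c_1Lh^{s-\gamma},\qquad|\Delta|\,|t-\theta|\le c_1Lh^{s-\gamma+1}.$$

*Then*

$$[\Phi_h*v]_s\le Cc_1L,\qquad\|v-\Phi_h*v\|_n\le Cc_1\sqrt{nL^2h^{2s+1}}.$$

*Moreover, $\Phi_h*v=v$ at distance more than $h$ from the segment joining $\theta$ and $t$.*

*Proof.* For $0\le q\le\Gamma$, the derivatives of $\Phi*R_q$ of orders $\Gamma,\dots,m+1$ are bounded. By scaling, $[\Phi_h*R_q]_s\le Ch^{q-s}$.

Convolution with $\Phi_h$ reproduces $\Pi$. Hence $R_q-\Phi_h*R_q$ vanishes outside $[-h,h]$ and is bounded by $Ch^q$. Each of its translates has $\|\cdot\|_n$-norm at most $Ch^q\sqrt{nh}$. Now apply the triangle inequality to

$$v=(\Delta-d)R_\gamma(\cdot-t)+\Delta\int_\theta^tR_{\gamma-1}(\cdot-y)\,dy.\qquad\square$$

*Proof of Theorem 3.3.* Fix an integer $p\ge2/\beta$.

(i) Take $h=h_1$ and $(t,d)$ as in Lemma 5.3, with $t\in\Theta$. Compare

$$f_0=g_0+\phi_\xi,\qquad f_1=g_0+\Phi_h*v+\phi_{(\gamma,t,d)}.$$

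For small $c_1$, the background of $f_1$ lies in $\mathcal N$. Since $f_0-f_1=v-\Phi_h*v$, fact (F1) bounds the total variation distance by $\beta/2$, again for small $c_1$. Honesty at $f_1$ shows that each of the events $t\in I^{loc}$ and $d\in I^{size}$ has probability at least $1-\alpha-\beta/2$ under $f_0$.

The admissible $t$ fill an interval of length at least $\min\{|\Theta|/2,\ c_1r_{\gamma-1}(1)/|\Delta|\}$. The admissible $d$ fill one of length $2c_1r_\gamma(1)$. Apply (F2) to $p$ equally spaced points in each.

(ii) We use the standard mixture method of signal detection (Ingster and Suslina, 2003). Take $h=h_{\log n}$. For $t\in\Theta$ and $|d|\le c_1r_\gamma(\log n)$, put

$$\psi_{t,d}=\phi_{(\gamma,t,d)}-\Phi_h*\phi_{(\gamma,t,d)}.$$

By Lemma 5.3, for small $c_1$ the function $g_0+\psi_{t,d}$ has kink $(\gamma,t,d)$ and background in $\mathcal N$. Also $\psi_{t,d}$ is supported on $[t-h,t+h]$, and $\|\psi_{t,d}\|_n^2\le Cc_1^2\log n$.

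For a fixed nondegenerate interval $\Theta'\subset\Theta$, choose points $t_1,\dots,t_N\in\Theta'$ at spacing $3h$, with $N\ge n^{1/(2\overline s+2)}$. Let $\bar P_{\Theta',d}$ be the uniform mixture of the laws under $g_0+\psi_{t_i,d}$, and let $P_0$ be the law under $g_0$. The supports are disjoint, so

$$\chi^2(\bar P_{\Theta',d},P_0)=\frac1{N^2}\sum_{i=1}^N\Big(e^{\|\psi_{t_i,d}\|_n^2/\sigma^2}-1\Big)\le\frac{n^{Cc_1^2}}N\to0\tag{5.4}$$

uniformly in $d$, if $c_1$ is small. Any two such mixtures are therefore at total variation distance $o(1)$.

Let $|\Delta|\le c_1r_\gamma(\log n)$. Choose intervals $\Theta_1,\dots,\Theta_p\subset\Theta$ whose lengths and mutual distances are at least $|\Theta|/(2p)$. Put $d_l=lc_1r_\gamma(\log n)/p$ for $l=1,\dots,p$. Honesty gives

$$\bar P_{\Theta_l,\Delta}(I^{loc}\cap\Theta_l\neq\emptyset)\ge1-\alpha,\qquad\bar P_{\Theta,d_l}(d_l\in I^{size})\ge1-\alpha.$$

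By (5.4), each of these events has probability at least $1-\alpha-\beta/2$ under $\bar P_{\Theta,\Delta}$. By (F2), each of the events

$$|I^{loc}|\ge|\Theta|/(2p),\qquad|I^{size}|\ge c_1r_\gamma(\log n)/p$$

has probability at least $1-\alpha-\beta$ under this mixture, and hence under one of its components. □

*Proof of Theorem 3.4.* Let $\theta$ be the midpoint of $\Theta$ and let $\Delta=2a$.

*A background for every $s$.* The function $\mathcal M(z)=\int_0^1u^zW(u)\,du$ is analytic for $\operatorname{Re}z>-1$. It is not identically zero, since otherwise all moments of $W$ on $[0,1]$ would vanish. Its zeros are therefore isolated. Hence there is a rational $\nu$ with $\mathcal M(\zeta)\ne0$ for $\zeta=s+2\pi\mathrm i\nu/\log2$.

For $\mu\in\mathbb C$ define $g_0(x)=\operatorname{Re}\{\mu(x-\theta)_+^\zeta\}$ on $\mathbb R$. Then

$$2^{ks}\Psi_k(g_0,\theta)=\operatorname{Re}\{\mu\mathcal M(\zeta)e^{-2\pi\mathrm i\nu k}\}.$$

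This sequence takes finitely many values, all nonzero for a suitable argument of $\mu$.

For $0<\operatorname{Re}w\le1$ and $0\le x<y$, the cases $x\le y/2$ and $x>y/2$ give

$$|y^w-x^w|\le(4+|w|)(y-x)^{\operatorname{Re}w}.$$

With $w=\zeta-\lfloor s\rfloor$, this shows $[g_0]_s\le C|\mu|$, where $C$ depends only on $\nu$ and $\overline s$. Choose first $|\mu|$ and then $b_1$ small. Then $[g_0]_s<L$, and (2.3) holds with a margin that is uniform in $k$.

By continuity, the same $\mu,\nu,b_1$ work for nearby $s$. By compactness, one bound on $b_1$ serves all of $[\underline s,\overline s]$.

*Moving the kink.* Condition (2.3) refers to the location, so the background must move with it. Take $h=h_1$ and $(t,d)$ as in Lemma 5.3. Put $y=t-\theta$, so that $y=O(h^2)$ because $s\ge\gamma+1$. Define

$$u=\{\Phi_h-\Phi_h(\cdot-y)\}*g_0+\Phi_h*v,\qquad f_1=g_0(\cdot-y)+u+\phi_{(\gamma,t,d)}.$$

We have

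$$[u]_s\le L\|\Phi'\|_1|y|/h+Cc_1L,\qquad\Psi_k(g_0(\cdot-y),t)=\Psi_k(g_0,\theta),\qquad2^{ks}|\Psi_k(u,t)|\le\|W\|_1[u]_s.$$

Hence $f_1\in\widetilde{\mathcal F}_s$ for small $c_1$ and large $n$.

With $f_0=g_0+\phi_\xi$ and $G=g_0-\Phi_h*g_0$,

$$f_1-f_0=\{G(\cdot-y)-G\}-(v-\Phi_h*v).$$

Taylor's theorem and the vanishing moments give $\|G'\|_\infty\le CLh^{s-1}$. The first term thus has $\|\cdot\|_n$-norm $O(\sqrt n\,h^{s+1})=o(1)$. By Lemma 5.3, $\|f_1-f_0\|_n\le Cc_1+o(1)$.

The claim for intervals follows as in Theorem 3.3(i). For estimators, take $t$ and $d$ at the largest admissible distances, with $c_1$ so small that the total variation distance is at most $1/2$. Under one of the two laws, any estimator then errs by at least half the parameter distance with probability at least $1/4$. □

## Appendix A: Additional technical results

### A.1. Proof of Lemma 5.1

Map an interval $I$ of length $h$ affinely onto $[0,1]$. It contains $N\asymp nh$ equally spaced points $u_i$ of the subsample. The Gram matrix $(N^{-1}\sum_iu_i^{k+l})_{k,l\le m}$ differs by $O(1/N)$ from the positive definite matrix $(\int_0^1u^{k+l}du)_{k,l\le m}$. Its inverse is therefore bounded once $nh\ge N_0$.

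Consequently the coefficients of the rescaled fit are linear forms in $y$ with $O(nh)$ nonzero weights, each of size $O(1/(nh))$. The derivatives of $D_{t,h}y$ at zero are fixed linear combinations of the coefficients of two such fits. This gives the upper bounds in (i) and the first claim in (iv). The tail bounds follow from

$$P(|\langle w,\varepsilon\rangle|>x)\le2\exp\{-x^2/(2\tau^2\|w\|_2^2)\}.$$

Least squares reproduces $\Pi$. This proves (iii) and, after subtracting a Taylor polynomial of $g$, the bias bound in (ii).

For the lower bound in (i), take $y_i=\{(x_i-t)/h\}^q/q!$ on the right window and zero elsewhere. Then

$$1=\langle w_q,y\rangle\le C\sqrt{nh}\,\|w_q\|_2.$$

Finally, let $t$ be a design point of the subsample. Reflection about $t$ exchanges the design points of the two windows and transforms $(D_{t,h}y)(u)$ into $-(D_{t,h}y)(-u)$. It thus multiplies $w_q$ by $(-1)^{q+1}$, so consecutive weight vectors are orthogonal. □

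### A.2. Proof of Proposition 3.5

Choose an interval $U=[s-\delta_0,s]\subset(\underline s,\overline s)$, with $\delta_0>0$, that contains no integer. Choose $c_0>0$ such that $[c_0x_+^u]_u\le1/3$ for all $u\in U$. Set

$$g_0(x)=c_0x^s,\qquad2b^*=c_0\min_{u\in U}\ \inf_{p\in\Pi}\ \sup_{[0,1]}|x^u-p(x)|>0.$$

Scaling to $[0,2^{-j}]$ gives $\omega_j(g_0)\ge2b^*2^{-js}$, so $g_0\in\mathcal G^*(s)$.

Let $J=\lceil\log_2n\rceil$ and $\chi(k)=\log_2(2b^*/b(k))\ge1$. Define

$$\delta_n=\min\big(\{\delta_0\}\cup\{\chi(k)/k:\ k\ge k_0,\ \rho(k)k<J\}\big),\qquad s'=s-\delta_n.$$

For each $k$ in this minimum, $J\chi(k)/k\ge\max\{J/k,\ \rho(k)\chi(k)\}$. Since $\rho(k)\chi(k)\to\infty$, we have $J\delta_n\to\infty$.

Take $(t,d)$ and $v$ as in Lemma 5.3, with $t\in\Theta$, exponent $s'$ and $h=n^{-1/(2s'+1)}$. Put

$$g_1(x)=g_0(x)+c_0(x-1+1/n)_+^{s'}+(\Phi_h*v)(x).$$

On $[0,1]$ we have $[g_0]_{s'}\le[g_0]_s$. Hence $[g_1]_{s'}\le2/3+Cc_1\le1$ for small $c_1$.

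We check self-similarity for large $n$ in two cases.

- If $\rho(k)k<J$, use that $g_1=g_0$ on $[0,2^{-k_0}]$. This gives $2^{ks'}\omega_k(g_1)\ge2b^*2^{-k\delta_n}\ge b(k)$.
- If $\rho(k)k\ge J$, take $j=\max(k,J)$. The function $\Phi_h*v$ is a polynomial on $[1-1/n,\,1-1/n+2^{-j}]$. Together with (2.1) for $g_0$, this gives $2^{js'}\omega_j(g_1)\ge2b^*-2^{-J\delta_n}\ge b(k)$.

Thus $g_1\in\mathcal G^*(s')$. Moreover,

$$\|g_1+\phi_{(\gamma,t,d)}-g_0-\phi_\xi\|_n\le c_0n^{-s'}+Cc_1.$$

The argument for Theorem 3.3(i) now gives its two bounds under $P_{g_0,\xi}$, with the rates computed at $s'$ and a constant independent of $n$. These rates exceed those at $s$ by a factor of at least $n^{\delta_n/(2s+1)^2}\to\infty$. Since $\beta$ is arbitrary, the claim follows. □
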